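\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Top Tree Compression in $\delta$-Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the size of top DAGs in terms of the repetitiveness of the compressed tree. For a rooted ordered tree with $n$ nodes and $\sigma$ labels we define a counting measure $\delta$ that extends the substring complexity of strings. We prove that $\delta=O(\gamma)$, where $\gamma$ is the size of the smallest attractor of the tree. Up to a constant factor, $\gamma$ is a lower bound on the size of every top DAG and of every scheme that copies connected fragments, with any number of holes and in any direction.

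We then give a randomized algorithm that builds, in expected linear time, a top DAG of height $O(\log n)$ and expected size $O(\gamma\log(2+\frac{n}{\gamma\log_\sigma n}))$. If runs of equal clusters are stored as single nodes, the expected size is $O(\delta\log(2+\frac{n}{\delta\log_\sigma n}))$. As a function of $n$, $\sigma$ and $\delta$, the latter bound matches the information-theoretic lower bound known for strings. The algorithm does not need to know $\sigma$, $\gamma$ or $\delta$.
\end{abstract}

\section{Introduction}

A top tree describes how to assemble a tree from its edges by repeatedly merging two clusters. Bille et al.~\cite{BGLW} turned this into a compression method by storing equal subtrees of the top tree only once. The result, called the top DAG, can be navigated in logarithmic time. Its worst-case size is well understood. For $n$ nodes and $\sigma$ labels, H\"ubschle-Schneider and Raman~\cite{HR} bounded the output of the original algorithm by $O(\frac{n}{\log_\sigma n}\log\log_\sigma n)$, and Lohrey et al.~\cite{LRS} reached the optimal $O(n/\log_\sigma n)$ with another construction. Dudek and Gawrychowski~\cite{DG} proved that the former bound is tight, and that the latter is obtained as soon as clusters are not allowed to grow too early.

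These bounds concern incompressible trees. On a repetitive tree the same algorithms can be far from optimal. Take a path with $4^j$ edges in which every $(2^j+1)$-th node is labeled $b$ and the others are labeled $a$. It has a top DAG of size $O(\log n)$. The algorithms of~\cite{BGLW,DG} cut it into $2^j$ pairwise different clusters of $2^j$ edges, and so output $\Omega(\sqrt n)$ nodes.

For strings, compression of repetitive data has a precise theory. Kempa and Prezza~\cite{KP} showed that dictionary compressors cannot beat the size $\gamma$ of the smallest attractor. The substring complexity $\delta\le\gamma$ is the maximum over $k$ of the number of distinct substrings of length $k$, divided by $k$~\cite{RRRS,CEKNP}. Write
\[
\lambda(x)=\log\Big(2+\frac{n}{x\log_\sigma n}\Big).
\]
Kociumaka et al.~\cite{KNP} proved that $O(\delta\lambda(\delta))$ words suffice to store a string, and that no encoding does better in terms of $n$, $\sigma$ and $\delta$. This amount of space is called $\delta$-optimal, and it has become the target for compressed data structures~\cite{KNO,NT}.

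It is not clear in advance that such a theory exists for trees. For two-dimensional arrays the analogues of $\delta$ and $\gamma$ can be polynomially far apart~\cite{CM}. Applying the string measure to a traversal of the tree does not work either. Give every node of a path of length $p(p+1)$ a left and a right leaf, and let the labels of these leaves cycle through $p$ and $p+1$ values, respectively. The traversal has substring complexity $O(\sqrt n)$, but all pairs of leaves are different and every top DAG has size $\Omega(n)$; see~\cite{GHLN} for related separations.

We define $\delta$ through the clusters themselves. The $k$-view of an edge records which clusters of at most $k$ edges contain it, and at which positions. If $d_k$ is the number of distinct $k$-views, then $\delta=\max_k d_k/k$. On paths this is the substring complexity, up to a constant factor. An attractor is a set of edges that meets some occurrence of every connected pattern; this is a variant for ordered trees of a notion that Prezza~\cite{Prezza} used for tries. Our first result is that both quantities are lower bounds for compression by copying.

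\begin{theorem}\label{thm:lower}
Every rooted ordered labeled tree satisfies $\delta=O(\gamma)$ and $\gamma=O(g)$. Here $g$ is the size of any of its top DAGs (with or without run-length nodes), the size of any of its copy schemes, or the number of edges of its minimal DAG. For a ranked tree, $g$ can also be the size of any linear straight-line tree grammar, with any number of parameters.
\end{theorem}

Copy schemes, defined in Section~\ref{se:prelim}, are the counterpart of bidirectional macro schemes. They may copy fragments with many holes, whereas a cluster has at most one. Our main result is that top DAGs nevertheless come within a logarithmic factor of these lower bounds.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a rooted ordered tree with $n$ nodes and labels from an alphabet of size $2\le\sigma\le n$, builds its top DAG in expected $O(n)$ time. The top DAG always has height $O(\log n)$ and size $O(n/\log_\sigma n)$. Moreover:
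\begin{enumerate}
\item[(a)] if its runs are stored as run-length nodes, its expected size is $O(\delta\lambda(\delta))$;
\item[(b)] as an ordinary top DAG, its expected size is $O(\gamma\lambda(\gamma))$.
\end{enumerate}
\end{theorem}

Strings are paths, so by~\cite{KNP} no encoding improves on (a) in terms of $n$, $\sigma$ and $\delta$. The same paper shows that (a) fails without run-length nodes. In Section~\ref{se:runs} we give trees on which (b) is tight. Both representations support the navigation queries of~\cite{BGLW} in $O(\log n)$ time.

By the two theorems, a single top DAG is worst-case optimal and, in expectation, within a factor $O(\lambda(g))$ of every representation listed in Theorem~\ref{thm:lower}. Logarithmic approximations of the smallest tree grammar were known for trees of bounded arity~\cite{JL,GJ}. They carry over to top DAGs through the translations of Gasc\'on et al.~\cite{GLMRS}, which lose a factor of $\sigma$. We are not aware of an earlier bound for a tree compressor in terms of attractors or of an analogue of $\delta$. Part (b) is of interest already for strings, where it gives an ordinary grammar of size $O(\gamma\lambda(\gamma))$. Kempa and Prezza~\cite{KP} obtained $O(\gamma\log^2(n/\gamma))$, and the $O(\gamma\log(n/\gamma))$ bound of Christiansen et al.~\cite{CEKNP} uses run-length rules.

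The algorithm is built from known components. We split the tree into weighted strings along heavy paths~\cite{ST}. Each string is parsed by merging runs and cutting at random local minima~\cite{CEKNP}, subject to a growing limit on the size of the merged clusters. Such a limit is the slowdown of~\cite{DG}. For strings it is used in~\cite{BGP,KRRW,KNP}, and our parsing is closest to that of~\cite{KNO}. What is new is the measure and the analysis. The main difficulty is that a view also tells which clusters do \emph{not} exist, and this depends on subtrees being large, so we have to certify such facts by patterns that do not overlap too much.

Section~\ref{se:prelim} contains the definitions and Section~\ref{se:lower} proves Theorem~\ref{thm:lower}. Section~\ref{se:alg} presents the algorithm and proves all of Theorem~\ref{thm:main} except (b), which is left to Section~\ref{se:runs}.

\section{Preliminaries}\label{se:prelim}

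Let $T$ be a rooted ordered tree with $n\ge2$ nodes, labeled with integers from $\{1,\dots,\sigma\}$. The degrees are arbitrary. We work in the word RAM model, and logarithms are binary unless a base is given.

\paragraph{Clusters and top DAGs.}
To obtain a \emph{cluster}, take a node $v$, called the \emph{top}, and a nonempty range of its consecutive children with their subtrees. Optionally, choose a non-leaf node $u\ne v$ in these subtrees, called the \emph{bottom}, and delete everything below it. The path from $v$ to $u$ is the \emph{spine}. We identify a cluster $C$ with its set of edges and call $|C|$ its size. Two clusters are \emph{equal} if they are isomorphic as ordered labeled trees with a marked bottom. For a non-root node $v$, the cluster $S(v)$ consists of the subtree of $v$ and the edge $e$ above it. We also denote it by $S(e)$.

A \emph{top tree} is a binary tree of clusters whose leaves are the edges of $T$ and whose root is $T$. Every inner node is the disjoint union of its two children, which either have the same top (a horizontal merge) or meet in the bottom of one and the top of the other (a vertical merge). Leaves are labeled with the labels of their endpoints, and inner nodes with one of five merge types~\cite{BGLW}. The \emph{top DAG} has one node for each distinct subtree of the top tree, and its size is the number of its nodes. A \emph{run-length node} $(X,m)$ stands for $m$ copies of a node $X$, merged all horizontally or all vertically.

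\paragraph{Patterns and attractors.}
The \emph{tour} of $T$ is its left-to-right depth-first traversal, which makes one step down and one step up along every edge. Two distinct edges are \emph{linked} if they are used by consecutive steps. There are three types of links: one edge is the first child, the last child, or the next sibling of the other. A cluster is connected by links. It occupies at most two intervals of the tour, so at most four links leave it.

A \emph{pattern} is a nonempty set of edges connected by links. An \emph{occurrence} of a pattern $Q$ is an injective map $\varphi$ from $Q$ to the edges of $T$ that preserves the links and their types, the labels of the endpoints, and whether the lower endpoint is a leaf. Such a map sends every cluster contained in $Q$ to an equal cluster. A set of edges $\Gamma$ is an \emph{attractor} if every pattern $Q$ has an occurrence with $\varphi(Q)\cap\Gamma\neq\emptyset$. The size of the smallest attractor is $\gamma$.

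A \emph{copy scheme} of size $g$ stores $g$ edges explicitly. The other edges form maximal patterns, and each of these is given by a pointer to one of its occurrences. We require that following the pointers from any edge eventually leads to an explicit edge.

\paragraph{Views.}
The \emph{$k$-view} of an edge $e$ is the set of pairs
\[
(\text{isomorphism type of }C,\ \text{preorder position of $e$ in }C)
\]
over all clusters $C\ni e$ with $|C|\le k$. We write $e\equiv_k e'$ if the $k$-views of $e$ and $e'$ are the same. Then every such $C$ has a \emph{counterpart} $C'$, an equal cluster containing $e'$ at the same position. It is unique, because its edges are reached from $e'$ by the same sequences of links. Let $d_k$ be the number of distinct $k$-views and $\delta=\max_{k\ge1} d_k/k$. There are polynomially many clusters, so $\delta$ is computable in polynomial time.

In a path, the $k$-view of an edge carries the same information as the $2k$ labels around it, except for $O(k)$ edges near the ends. Hence $\delta$ is within a constant factor of the substring complexity of the word written on the path.

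\section{A lower bound for compression by copying}\label{se:lower}

We begin with the easier half of Theorem~\ref{thm:lower}, which follows the argument for strings~\cite{KP}.

\begin{lemma}\label{le:attractor}
For each of the quantities $g$ in Theorem~\ref{thm:lower} we have $\gamma=O(g)$.
\end{lemma}
\begin{proof}
The explicit edges of a copy scheme form an attractor. Indeed, a pattern that avoids them lies within a single copied pattern, so we can move it along the pointer. Repeating this, we eventually meet an explicit edge.

Consider a top DAG. The clusters represented by one of its nodes can differ only in whether one boundary node is a leaf of $T$. Fix one cluster for each of these at most two cases. If it is a single edge, put it into $\Gamma$. Otherwise, put into $\Gamma$ the ends of the at most four links between its two children. For a run-length node use the links between the first two copies. Single-edge patterns are now covered. For a larger pattern, take the lowest node of the top tree that contains it. The pattern contains a link between two children of this node. In a run-length node we can shift the pattern so that it meets the first two copies. Moving it to the fixed cluster gives an occurrence that meets $\Gamma$.

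In a tree grammar, fix one application of every rule, and put into $\Gamma$ the edges of $T$ that come from the edges of its right-hand side. The lowest application that generates all nodes of a pattern contributes an edge to this pattern, and we move the pattern to the fixed application of the same rule. The same argument works for a DAG.
\end{proof}

To prove $d_k=O(\gamma k)$ we will assign to every edge $e$ a pattern $Q_k(e)$ that determines its $k$-view, so that every edge belongs to $O(k)$ of these patterns.

Fix $k\ge1$. An edge $e$ is \emph{long} if $|S(e)|>k$, and \emph{short} otherwise. In a cluster of size at most $k$ all long edges lie on the spine. A \emph{chain} is a sequence of clusters of size at most $k$ in which every two consecutive clusters share an edge or are joined by a link. Let $B^r_k(e)$ be the union of all chains of at most $r$ clusters whose first cluster contains $e$. Note that $f\in B^r_k(e)$ if and only if $e\in B^r_k(f)$.

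\begin{lemma}\label{le:ball}
For every fixed $r$ we have $|B^r_k(e)|=O(k)$.
\end{lemma}
\begin{proof}
We show that $B^r_k(e)$ is covered by $O(1)$ clusters of size at most $2k$.

First consider all clusters of size at most $k$ that contain a given long edge $b$. Among those with the highest top, choose one that extends farthest to the left and one that extends farthest to the right. These two cover what all the others contain outside $S(b)$. If two of the clusters have incomparable bottoms, then together they cover $S(b)$. Otherwise their parts inside $S(b)$ are nested. Thus four clusters cover the whole family.

Now let $r=1$. If $e$ is long, we are done. Otherwise, let $f$ be the highest short edge with $e\in S(f)$. A cluster containing $e$ and some long edge contains the parent edge of $f$, which is long, or the nearest long sibling of $f$ on the left or on the right. This gives three families of the above kind. If a cluster has no long edge, we add everything below its bottom, and its size stays at most $2k$. Any family of clusters without a bottom that contain $e$ is covered by two of its members, chosen as before.

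For the inductive step, let $U$ be one of the clusters covering $B^r_k(e)$. A cluster that meets $U$ or is linked to it either lies in $U$ or contains the outer end of one of the at most four links leaving $U$. We apply the case $r=1$ to these ends.
\end{proof}

The set $B^r_k(e)$ may fail to show that an edge is long. For instance, it has constant size in the upper levels of a complete binary tree. We obtain the missing evidence from the space between two long siblings.

A \emph{fork} is a pair of long sibling edges $(f,f')$, with $f$ on the left, such that the siblings between them are short and their clusters $S(\cdot)$ have total size at most $k$. The \emph{window} of the fork consists of the edges used by one interval of the tour: the last $2k+2$ steps in $S(f)$, the at most $2k$ steps that follow before $f'$, and the first $2k+2$ steps in $S(f')$. The window contains more than $k$ edges of $S(f)$ and more than $k$ edges of $S(f')$. We define
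\[
Q_k(e)=B^6_k(e)\ \cup\ \text{the windows of all forks with both edges in }B^6_k(e).
\]
This set is connected by links, so it is a pattern.

\begin{lemma}\label{le:overlap}
For every edge $a$ there is a set $F_k(a)$ of $O(1)$ edges such that $a\in Q_k(e)$ implies $e\in B^6_k(f)$ for some $f\in F_k(a)$.
\end{lemma}
\begin{proof}
Let $F_k(a)$ consist of $a$ and the edges of all forks whose window contains $a$. We have to bound the number of these forks.

Locate a fork $(f,f')$ at the step down along $f'$, which determines it. The previous step along a long edge is the step up along $f$. So between the locations of two forks, the subsequence of steps along long edges switches from going down to going up. The two steps at such a switch use the same edge, and hence enclose the whole tour of a long edge. It follows that the locations are more than $2k$ steps apart. A window lies within $O(k)$ steps of its location, so each of the two steps along $a$ belongs to $O(1)$ windows.
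\end{proof}

Call the first and the last edge of the tour \emph{extreme}.

\begin{lemma}\label{le:certificate}
Let $\varphi$ be an occurrence of $Q_k(e)$, and assume that $\varphi$ is the identity or that $Q_k(e)$ has no extreme edge. Then $\varphi(Q_k(e))\subseteq Q_k(\varphi(e))$ and $\varphi(e)\equiv_k e$.
\end{lemma}
\begin{proof}
There is nothing to prove for the identity, so assume that there is no extreme edge. Write $Q=Q_k(e)$ and $B^r=B^r_k(e)$.

Say that a long edge $b$ is \emph{certified} if $Q\cap S(b)$ contains a pattern that includes $b$ and has more than $k$ edges. The type of a link determines the difference in depth between its ends. So the image of this pattern lies in $S(\varphi(b))$, and $\varphi(b)$ is long. In particular, both edges of a fork in $B^6$ are certified by its window. Hence $\varphi$ maps such forks to forks and their windows to windows. It also maps chains to chains, which proves the first claim.

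Next we show that every long edge $b\in B^3$ is certified. Consider the clusters obtained from $S(b)$ by deleting everything below a long edge $b'$, where $b'=b$ is allowed. Let $C$ be a largest one of size at most $k$. Scan the child edges of $b'$ from left to right, collecting each short edge with its subtree and each long edge alone. Stop as soon as $C$ and the collected edges have more than $k$ edges in total, or a second long edge is collected. The scan must stop. Otherwise, either $b'$ has no long child and $|S(b)|\le k$, or it has exactly one and $C$ was not largest.

The cluster $C$, the items collected before the last one (if any), and the last item form a chain of at most three clusters. So they lie in $B^6$. Either they have more than $k$ edges, or they contain a fork, whose window lies in $Q\cap S(b)$. In both cases $b$ is certified.

Every cluster of size at most $k$ containing $e$ is mapped to an equal cluster. It remains to prove that every cluster $C'\ni\varphi(e)$ of size at most $k$ is such an image. We can grow $C'$ from the single edge $\varphi(e)$ by the following operations, so that all intermediate sets are clusters:
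\begin{itemize}
\item add the edge above the top, if all children of the top are present;
\item add one more child edge of the top, alone or with its whole subtree;
\item add all child edges of the bottom, all but at most one with their whole subtrees.
\end{itemize}
Suppose that the current cluster is $\varphi(C)$ for a cluster $C\ni e$, so $C\subseteq B^1$. We find the preimages of the items added by the next operation one at a time, from left to right. Those found so far form a cluster linked to $C$, so they lie in $B^2$. The next edge $f'$ is therefore linked to $\varphi(f_0)$ for some $f_0\in B^2$.

Since $f_0$ is not extreme, each of its two steps has a predecessor and a successor in the tour. Their edges belong to $Q$, so the links of $\varphi(f_0)$ are exactly the images of the links of $f_0$. Thus $f'=\varphi(f)$ for an edge $f\in B^3$ linked to $f_0$ in the same way. If $f'$ is added with its whole subtree, then it is short. Then $f$ is short as well, since otherwise it would be certified. Hence $S(f)\subseteq B^3$ and $\varphi(S(f))=S(f')$.

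The argument about links applies to all edges of $B^3$. So such an edge is a first or last child exactly when its image is, and the preimages extend $C$ by the same operation. This completes the induction.
\end{proof}

From now on $\Gamma$ is a smallest attractor with the extreme edges added, so $|\Gamma|=O(\gamma)$. When we need an occurrence that meets $\Gamma$ and the pattern contains an extreme edge, we take the identity. Lemma~\ref{le:certificate} then always applies.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For an edge $e$, take an occurrence of $Q_k(e)$ that contains some $a\in\Gamma$. By Lemma~\ref{le:certificate} there is an edge $e'\equiv_k e$ with $a\in Q_k(e')$. By Lemmas~\ref{le:ball} and~\ref{le:overlap}, each $a$ admits $O(k)$ such edges $e'$. So $d_k=O(\gamma k)$ for all $k$. Lemma~\ref{le:attractor} gives the rest.
\end{proof}

\section{A $\delta$-optimal tree compression algorithm}\label{se:alg}

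\paragraph{Strings and letters.}
A child $h$ of a non-root node $v$ is \emph{heavy} if $|S(h)|>|S(v)|/2$. All other children, including those of the root, are \emph{light}. If $v$ has a heavy child $h$, let $C(v)$ be the cluster with top $v$, all children of $v$, and bottom $h$. Its size is $|S(v)|-|S(h)|$. We describe $T$ by two kinds of \emph{strings}, whose \emph{letters} are clusters:
\begin{itemize}
\item a maximal range $u_1,\dots,u_m$ of consecutive light siblings gives the horizontal string $S(u_1)\cdots S(u_m)$;
\item a maximal path $v_1,\dots,v_{m+1}$ with $m\ge1$, in which each node is the heavy child of the previous one, gives the vertical string $C(v_1)\cdots C(v_m)$.
\end{itemize}
The union of consecutive letters of a string is a cluster, which we call a \emph{factor}. The whole tree is the horizontal string of the children of the root.

Every letter consists of one edge and at most two smaller strings. For $C(v)$ these are the edge to the heavy child and the horizontal strings on its two sides. For $S(u)$ these are the edge above $u$, the vertical string starting at $u$, and the horizontal string below its last node (below $u$ if $u$ has no heavy child). So it is enough to say how a string is merged into one cluster, after which a letter is assembled with at most two merges.

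\paragraph{Merging a string.}
Every cluster in a string carries a \emph{symbol}. The symbol of a letter is its isomorphism type together with the kind of its string. Let $\pi_0,\pi_1,\dots$ be independent uniformly random orders on symbols, shared by all strings. We apply Algorithm~\ref{alg} to every string.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\For{$t=0,1,2,\ldots$, until one cluster remains}
  \State call a cluster \emph{small} if its size is at most $2^t$
  \For{each maximal sequence of $m\ge2$ consecutive small clusters with the same symbol $X$}
    \State merge it into a \emph{run} with symbol $(t,X,m)$
  \EndFor
  \For{each maximal sequence $X_1,\dots,X_m$ of $m\ge2$ consecutive small clusters}
    \State cut it before every $X_i$ with $3\le i\le m-1$ that precedes both $X_{i-1}$ and $X_{i+1}$ in $\pi_t$
    \State merge every piece into a \emph{block}, whose symbol is $t$ and the list of symbols of its parts
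  \EndFor
\EndFor
\end{algorithmic}
\caption{Merging a string. Each iteration has two steps, one for runs and one for blocks.}
\label{alg}
\end{algorithm}

After the first step, adjacent small clusters have different symbols. Two local minima cannot be adjacent, so every block has at least two parts.

We realize runs and blocks by binary merges. A run of $m$ copies is split recursively into $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ copies, which creates $O(\log m)$ distinct nodes. In a block we choose a part such that the parts on either side of it have at most half of the total size. We process both sides recursively and join them with the chosen part by at most two merges. This defines a top tree. Letters, runs and blocks are together called \emph{objects}. By induction, the symbol of an object determines its top tree.

\begin{lemma}\label{le:pairs}
Throughout iteration $t$, every two adjacent clusters of a string have total size greater than $2^{t-1}$. In particular, every node of the top tree created in this iteration has size greater than $2^{t-1}$.
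\end{lemma}
\begin{proof}
This holds for $t=0$, and merging preserves it within an iteration. Take two clusters that are adjacent after iteration $t$. If one of them is not small, their total size exceeds $2^t$. If both are small, they come from the same sequence in the second step. Then both are new blocks, and each has size greater than $2^{t-1}$.
\end{proof}

\begin{lemma}\label{le:balance}
For every $k>0$, each edge lies in $O(1)$ nodes of the top tree with size in $(k,2k]$. Consequently, the top tree has height $O(\log n)$ and has $O(n/k)$ nodes of size greater than $k$.
\end{lemma}
\begin{proof}
The letters that contain an edge are nested. At least every second one is of the form $S(u)$ for a light $u$, and each of these is at least twice as large as the previous one. So the nodes in question come from $O(1)$ letters and strings.

Within one string, consider the runs and blocks that contribute such nodes. All but the lowest have a part larger than $k$, so they are created when $2^t>k$. By Lemma~\ref{le:pairs} also $2^{t-1}<2k$. Hence there are $O(1)$ of them. Inside a run or a block, the size drops by a constant factor every two levels.

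The remaining claims follow by summing over the powers of two.
\end{proof}

We now show that views determine what the algorithm does. Heavy children are defined by the sizes of whole subtrees, so we first check that views determine the strings.

\begin{lemma}\label{le:factor}
Let $e\equiv_{2k}e'$, and let $W\ni e$ be a factor of size at most $k$. Then its counterpart $W'$ is a factor whose letters have the same symbols.
\end{lemma}
\begin{proof}
If $W$ is horizontal, then $W'$ consists of clusters $S(u')$ for consecutive children of a node $v'$. We need all these children to be light. If some $u'$ is heavy, then $v'$ is not the root and $|S(v')|<2k$. So $S(v')$ has a counterpart containing $e$, and the corresponding child in $W$ is heavy, a contradiction.

Let $W$ be vertical, with top $v$ and bottom $u$. Together with the edge above $v$ it forms a cluster of size at most $2k$. The counterpart of this cluster shows that the top $v'$ of $W'$ is not the root and has all its children in $W'$. We need the spine of $W'$ to follow heavy children. Let $u'$ be its bottom. If $|S(u')|>k$, this holds because $|W'|\le k$. Otherwise $|S(v')|=|W'|+|S(u')|\le 2k$. Then $S(v')$ is equal to its counterpart $S(v)$, and the heavy children correspond.
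\end{proof}

\begin{lemma}\label{le:local}
Let $e\equiv_{40k}e'$ and $2^t\le k$, and let $W\ni e$ be a factor of size at most $k$. Suppose that before or after some step of iterations $0,\dots,t$, the factor $W$ is a concatenation of current clusters of its string. Then at the same moment its counterpart is a concatenation of current clusters with the same symbols.
\end{lemma}
\begin{proof}
Extend $W$ on each side, letter by letter. Stop when at least $8k$ edges have been added on this side, and call the end \emph{open}. Stop earlier if the next letter is missing or larger than $k$, and call the end \emph{closed}. The resulting factor $U$ has size at most $19k$.

By Lemma~\ref{le:factor}, its counterpart $U'$ is a factor with the same symbols. At a closed end, $U'$ cannot be extended by a letter of size at most $k$ either, because the lemma would transfer this extension back to $U$. Letters larger than $k$ are not merged up to iteration $t$. So a closed end behaves like the end of the string for both $U$ and $U'$.

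Identify the positions in $U$ and $U'$, and measure distances by the total size of letters. We maintain that, at distance at least $\rho$ from the open ends, the two strings have the same boundaries between clusters, and the clusters between these boundaries have the same symbols. Initially $\rho=0$.

Consider a step of iteration $s$. Whether a boundary disappears is determined by the consecutive small clusters next to it, at most two on each side. These clusters, and the absence of further ones, can be read off within distance $2\cdot2^s$ of the boundary. So it suffices to increase $\rho$ by $2\cdot 2^s$ in this step. In total $\rho\le\sum_{s\le t}4\cdot2^s<8k$, and the two strings agree on $W$ at all times.
\end{proof}

Define the \emph{cost} of a symbol as $3$ for a letter, $1$ for a run, and the number of parts for a block. When runs are stored as run-length nodes, the size of the top DAG is at most the total cost of the distinct symbols. An object, and its symbol, have \emph{class} $j\ge0$ if the size is in $(2^{j-1},2^j]$.

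\begin{lemma}\label{le:count}
The expected total cost of the distinct symbols of class $j$ is $O(d_{40k}/k)$, where $k=2^j$.
\end{lemma}
\begin{proof}
Fix, independently of the random choices, a set $R$ with one edge for each $40k$-view. By Lemma~\ref{le:pairs}, runs and blocks of class $j$ are created in iterations $t\le j$. Take a symbol of class $j$, an object with this symbol, and any of its more than $k/2$ positions. By Lemma~\ref{le:local}, some edge of $R$ lies at the same position of an object with the same symbol. Hence the total cost is at most
\[
\frac{2}{k}\sum_{e\in R}c(e),
\]
where $c(e)$ is the total cost of the objects of class $j$ that contain $e$. It remains to prove that the expectation of $c(e)$ is $O(1)$. Letters and runs contribute $O(1)$ by Lemma~\ref{le:balance}.

A block of class $j$ created in iteration $t=j-i$ has more than $2^{i-1}$ parts, because its parts are small. It has at most $2^{i+2}+1$ parts, by Lemma~\ref{le:pairs}. If it contains $e$, then its string has size greater than $2^{t-1}$, and the letter of this string that contains $e$ has size at most $2^t$. The sizes of the letters containing $e$ grow geometrically, so for given $e$ and $t$ there are $O(1)$ such strings. They do not depend on the random choices.

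Fix one of these strings and condition on $\pi_0,\dots,\pi_{t-1}$, which determine its clusters before the second step of iteration $t$. Suppose that $e$ ends up in a block with at least $q\ge2$ parts, and choose $q$ consecutive parts that contain $e$. After we discard the first one, the rest has no inner local minimum in $\pi_t$, so it first increases and then decreases. Thus some $\lceil q/2\rceil$ consecutive clusters are strictly monotone. They can start in at most $2q$ places, so this has probability at most $p(q)=4q/\lceil q/2\rceil!$. The expected contribution of blocks to $c(e)$ is therefore
\[
O\Big(1+\sum_{i\ge2}2^{i}\,p(2^{i-1})\Big)=O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except (b)]
The height is bounded by Lemma~\ref{le:balance}. There are at most $(40\sigma^2)^k\le\sigma^{8k}$ top trees with at most $k$ leaves. So for $k_0=\frac1{16}\log_\sigma n$ the top DAG has at most $\sqrt n$ nodes of size at most $k_0$. It has $O(n/k_0)$ larger nodes by Lemma~\ref{le:balance}, which gives the worst-case bound as in~\cite{DG}.

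Let $x\ge1$ be any number such that $d_k=O(xk)$ for all $k$. As also $d_k\le n$, Lemma~\ref{le:count} shows that class $j$ has expected cost $O(\min(x,n/2^j))$. If $x\le n^{0.9}$, the sum over all classes is $O(x\log n)=O(x\lambda(x))$. Otherwise, the classes with $2^j\le k_0$ give at most $\sqrt n\le x$ nodes, and those with $2^j\ge n/x$ cost $O(x)$ in total. There are $O(\lambda(x))$ classes in between. In both cases the expected size with run-length nodes is $O(x\lambda(x))$. Taking $x=\delta$ proves (a).

For the running time, we process the strings from the innermost ones outwards and give integer names to symbols by hashing. A letter is named by its kind, the labels of its edge, and the final symbols of its strings. The orders $\pi_t$ are generated lazily, by giving each pair of an iteration and a symbol a random unused rank when it is first needed.

Consider a string with letters of sizes $w_1,\dots,w_m$. By Lemma~\ref{le:pairs}, the letters of two adjacent clusters in iteration $t$ contribute at least $1$ to $\sum_i\min(1,w_i/2^{t-1})$. So this sum bounds the time of iteration $t$, up to a constant factor, and all iterations take $O(\sum_i(1+\log w_i))$ expected time. By Lemma~\ref{le:balance} the tree has $O(n/2^j)$ letters larger than $2^j$, so the total is $O(n)$.
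\end{proof}

The navigation procedures of~\cite{BGLW} take time proportional to the height of the top DAG. They use a constant number of values for each cluster, such as its size, its height, the length of its spine and the preorder number of its bottom. For $i$ merged copies of $X$, these values follow in constant time from $i$ and the values of $X$. So the binary nodes hidden in a run-length node can be generated during a query, and the time remains $O(\log n)$.

\section{Removing the run-length nodes}\label{se:runs}

In an ordinary top DAG, a run with symbol $(t,X,m)$ takes $O(\log m)$ nodes. Multiplying our bound by this factor would lose a second logarithm. Instead, we spread the cost of a run over the scales between the size of $X$ and the size of the run. Je\.z~\cite{Jez} amortizes the cost of runs against a smallest grammar; we do it against an attractor.

For $k$ a power of two, say that a run created in iteration $t$ \emph{spans} $k$ if $2^t\le k$ and the size of the run is greater than $k$. Lemma~\ref{le:pairs} gives $|X|>2^{t-2}$, so the run has size greater than $m2^{t-2}$. It therefore spans at least $\log m-2$ values of $k$.

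\begin{lemma}\label{le:span}
For every $k$, the runs that span $k$ have $O(\min(\gamma,n/k))$ distinct symbols.
\end{lemma}
\begin{proof}
Runs that span $k$ are pairwise disjoint. Indeed, if two runs intersect, then one of them lies within a single part of the other, and the parts have size at most $k$. This gives the bound $n/k$.

Let $W$ be such a run, with symbol $(t,X,m)$, and put $K=80k$. The union of $Q_K(e)$ over all $e\in W$ is a pattern. Take an occurrence $\varphi$ of it that contains some $a\in\Gamma$. By Lemma~\ref{le:certificate}, $\varphi(e)\equiv_K e$ for all $e\in W$, and $a\in Q_K(e')$ for some $e'\in\varphi(W)$.

Apply Lemma~\ref{le:local}, with $2k$ in place of $k$, to every two consecutive parts of $W$. It shows that, just before iteration $t$, the set $\varphi(W)$ consists of $m$ consecutive clusters with symbol $X$ in one string. A further adjacent copy of $X$ would be transferred back by the same lemma, contradicting the maximality of $W$. So $\varphi(W)$ is also a run with symbol $(t,X,m)$. We charge the symbol to $a$.

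Some consecutive parts of $\varphi(W)$ form a cluster that contains $e'$ and has size in $(k,2k]$. By Lemma~\ref{le:overlap}, this cluster lies in
\[
\bigcup_{f\in F_K(a)}B^7_K(f),
\]
which has $O(k)$ edges by Lemma~\ref{le:ball}. Clusters obtained from different symbols are disjoint, so $O(1)$ symbols are charged to each $a\in\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Theorem~\ref{thm:lower} we can take $x=\gamma$ in the proof of (a). What remains is the cost of expanding the runs, which for each distinct symbol is proportional to one plus the number of values it spans.

If $\gamma\le n^{0.9}$, then by Lemmas~\ref{le:count} and~\ref{le:span} this cost is $O(\gamma\log n)=O(\gamma\lambda(\gamma))$ in expectation.

Otherwise, first consider the runs created when $2^t\le k_0$. Their parts have at most $\sqrt n$ distinct top trees, so they produce $O(n^{3/4})$ distinct nodes of size at most $n^{1/4}$. There are $O(n^{3/4})$ larger nodes in the whole top tree, and $n^{3/4}\le\gamma$. The other runs have size greater than $k_0/2$, so in expectation they have $O(\gamma\lambda(\gamma))$ distinct symbols, as in the proof of (a). They span only values $k>k_0$. The sum of $\min(\gamma,n/k)$ over these powers of two is again $O(\gamma\lambda(\gamma))$.
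\end{proof}

Finally, we show that (b) is tight. For $s,m\ge2$, take the path labeled $a_1^ma_2^m\cdots a_s^m$. The $s-1$ edges between the groups, the first edge inside each group, and the last edge of the path form an attractor. Hence $\gamma=\Theta(s)$, and the bound in (b) is $O(s\log m)$.

In any top DAG of this path, let $p_i$ be the number of nodes whose clusters contain only the label $a_i$. These clusters have size at most $2^{p_i}$, so the top tree has at least $(m-1)/2^{p_i}$ maximal nodes of this kind. Their parents are distinct, also for different $i$, and each contains an edge between two groups. Such an edge occurs only once in the path, so the parents remain distinct in the top DAG. Its size is thus at least $\sum_i\big(p_i+(m-1)/2^{p_i}\big)=\Omega(s\log m)$.

\begin{thebibliography}{99}
\small

\bibitem{BGLW} P.~Bille, I.~L. G{\o}rtz, G.~M. Landau, and O.~Weimann. Tree compression with top trees. \emph{Inf. Comput.}, 243:166--177, 2015.

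\bibitem{BGP} O.~Birenzwige, S.~Golan, and E.~Porat. Locally consistent parsing for text indexing in small space. In \emph{SODA}, 2020.

\bibitem{CM} L.~Carfagna and G.~Manzini. Compressibility measures for two-dimensional data. In \emph{SPIRE}, 2023.

\bibitem{CEKNP} A.~R. Christiansen, M.~B. Ettienne, T.~Kociumaka, G.~Navarro, and N.~Prezza. Optimal-time dictionary-compressed indexes. \emph{ACM Trans. Algorithms}, 17(1), 2021.

\bibitem{DG} B.~Dudek and P.~Gawrychowski. Slowing down top trees for better worst-case bounds. arXiv:1801.01059, 2018.

\bibitem{GHLN} M.~Ganardi, D.~Hucke, M.~Lohrey, and E.~Noeth. Tree compression using string grammars. arXiv:1504.05535, 2015.

\bibitem{GLMRS} A.~Gasc\'on, M.~Lohrey, S.~Maneth, C.~P. Reh, and K.~Sieber. Grammar-based compression of unranked trees. arXiv:1802.05490, 2018.

\bibitem{GJ} P.~Gawrychowski and A.~Je\.z. LZ77 factorisation of trees. In \emph{FSTTCS}, 2016.

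\bibitem{HR} L.~H\"ubschle-Schneider and R.~Raman. Tree compression with top trees revisited. In \emph{SEA}, pages 15--27, 2015.

\bibitem{Jez} A.~Je\.z. Approximation of grammar-based compression via recompression. \emph{Theor. Comput. Sci.}, 592:115--134, 2015.

\bibitem{JL} A.~Je\.z and M.~Lohrey. Approximation of smallest linear tree grammar. \emph{Inf. Comput.}, 251:215--251, 2016.

\bibitem{KP} D.~Kempa and N.~Prezza. At the roots of dictionary compression: string attractors. In \emph{STOC}, 2018.

\bibitem{KNO} T.~Kociumaka, G.~Navarro, and F.~Olivares. Near-optimal search time in $\delta$-optimal space, and vice versa. \emph{Algorithmica}, 86, 2024.

\bibitem{KNP} T.~Kociumaka, G.~Navarro, and N.~Prezza. Toward a definitive compressibility measure for repetitive sequences. \emph{IEEE Trans. Inf. Theory}, 69(4), 2023.

\bibitem{KRRW} T.~Kociumaka, J.~Radoszewski, W.~Rytter, and T.~Wale\'n. Internal pattern matching queries in a text and applications. \emph{SIAM J. Comput.}, 53, 2024.

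\bibitem{LRS} M.~Lohrey, C.~P. Reh, and K.~Sieber. Optimal top dag compression. arXiv:1712.05822, 2017.

\bibitem{NT} T.~Nishimoto and Y.~Tabei. Dynamic grammar-compressed self-index in $\delta$-optimal space. arXiv:2604.24080, 2026.

\bibitem{Prezza} N.~Prezza. On locating paths in compressed tries. In \emph{SODA}, 2021.

\bibitem{RRRS} S.~Raskhodnikova, D.~Ron, R.~Rubinfeld, and A.~Smith. Sublinear algorithms for approximating string compressibility. \emph{Algorithmica}, 65(3):685--709, 2013.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26(3):362--391, 1983.

\end{thebibliography}

\end{document}
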